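# Quasi-monotone Operators and Rigid Rotations

Claude

*Autonomous unpublished manuscript*

Consider a quasi-monotone operator on a convex set with interior points in $\mathbb R^n$ that is non-zero on a dense subset. We prove that every trajectory avoiding an explicit convex set of lower dimension converges, tends to infinity, or is asymptotic, after a change of time, to a rigid rotation. If the operator is continuous, or pseudo-monotone with non-empty values, no trajectory has to be excluded. A nonlinear ergodic theorem, with length in place of time, follows for solvable continuous pseudo-monotone variational inequalities in $\mathbb R^n$.

Keywords: quasi-monotone and pseudo-monotone operators, weak axiom of revealed preference, limit sets, nonlinear ergodic theorem, projection method

2020 Mathematics Subject Classification: 47H05, 47H25, 34A60, 49J40, 91B50

## 1. Introduction

Throughout, $X$ is a convex subset of $\mathbb R^n$ and $N_X(x)$ is its normal cone at $x$. A multivalued operator $F:X\rightrightarrows\mathbb R^n$ is *quasi-monotone* if

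$$\min\{\langle y-x,p\rangle,\ \langle x-y,q\rangle\}\le 0\qquad(p\in F(x),\ q\in F(y)).\tag{1.1}$$

It is *pseudo-monotone* if it has the stronger property that $\langle y-x,p\rangle\ge0$ always implies $\langle x-y,q\rangle\le0$; see [14]. A *trajectory* of $F$ is a locally absolutely continuous curve $x:[0,\infty)\to X$ such that

$$-\dot x(t)\in\mathbb R_+F(x(t))+N_X(x(t))\quad\text{for almost all }t.\tag{1.2}$$

Levin [15] related (1.1) to quasi-convex functions and to the weak axiom of revealed preference. He also observed that the cyclic version of (1.1) survives the passage from $F$ to $\mathbb R_+F$. Such conditions constrain directions and not speeds, which is why the speed is left free in (1.2). When $-F$ is an excess demand, (1.2) is the Walrasian adjustment of prices. The weak axiom in its strict form gives convergence to equilibrium [1]. Its non-strict form, which under Walras' law is pseudo-monotonicity, allows permanent oscillation.

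For monotone operators such oscillation is well understood. Dafermos and Slemrod [9] showed that the flow acts on each limit set by affine isometries. Baillon and Brézis [3] proved that time averages converge to an equilibrium when there is one, and Bruck [6] did the same for the projection method. These results depend on adding the two terms in (1.1), which has no meaning when each term may be rescaled separately.

The quasi-monotone counterpart of Rockafellar's integration theorem was recently obtained by De Pascale and Pegon [10]. On the dynamical side, the distance from a trajectory to a Minty solution is known not to increase; see, for example, [8]. Steepest descent curves of quasi-convex functions with compact sublevel sets are unique and have finite length [16]. Averages are studied in [17] for a different equation, of forward–backward–forward type, whose trajectories themselves converge. None of these works describes the non-convergent trajectories of (1.2).

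We show here that the conclusions of [9], [3] and [6] have quasi-monotone counterparts in finite dimension. If $X$ has interior points and $F$ is non-zero on a dense set, then one skew-symmetric matrix governs all bounded non-convergent trajectories outside an exceptional convex set of lower dimension. No continuity or boundedness of $F$ is needed. Thus a condition on signs alone forces the limiting motion to be linear.

Unlike in the monotone case, this cannot be read off from the inequalities between points of the trajectory itself (Remark 2.3). We use a degree argument to show that one non-convergent trajectory forces a whole sphere to be filled with limit sets. Projective geometry then identifies the operator on that sphere.

Three tools have earlier sources.

- The comparison of trajectories under different clocks (Lemma 3.2) is a non-smooth form of an idea from the theory of orbital stability [13]. For nested convex sets, compare the stability results of [16].
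- The centre used in Lemma 3.4 is Edelstein's asymptotic centre [11].
- Lemma 3.7 is related to the theorem of Bianchi, Hadjisavvas and Schaible [5] that, if both $f$ and $-f$ are pseudo-monotone on $\mathbb R^n$, then $f$ is a positive function times a skew affine map. The use of projective geometry in this setting is theirs. In our lemma the operator is multivalued and only a one-sided inequality is assumed.

## 2. Rigidity and ergodic theorems

Suppose that $X$ has interior points. Let $M$ be the set of all $m\in\overline X$ such that

$$\langle m-y,q\rangle\le0\quad\text{for all }q\in F(y)\tag{2.1}$$

holds for every $y\in X$ outside some hyperplane, which may depend on $m$. For a continuous single-valued operator the hyperplane can be dropped, so $M$ is the usual set of Minty solutions.

**Theorem 2.1.** *Let $X\subset\mathbb R^n$ be convex with interior points, and let $F:X\rightrightarrows\mathbb R^n$ satisfy the following conditions:*

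(i) *$F$ is quasi-monotone;*

(ii) *the points $x$ for which $F(x)$ contains a non-zero vector are dense in $X$.*

*Then $M$ is a closed convex set, possibly empty, without interior points. Moreover, there is a skew-symmetric matrix $S$ such that every trajectory $x$ that does not meet $M$ has exactly one of the following properties:*

(a) *$x(t)$ converges as $t\to\infty$;*

(b) *$|x(t)|\to\infty$;*

(c) *there are $c\in M$, a vector $v\neq0$ in the range of $S$, and a continuous non-decreasing function $\tau$ with $\tau(t)\to\infty$, such that*

$$x(t)-c-e^{-\tau(t)S}v\to0\qquad(t\to\infty).\tag{2.2}$$

For $n\le3$, the limit set in case (c) is a Euclidean circle.

**Corollary 2.2.** *Suppose that either*

(1) *$F$ is single-valued and continuous and satisfies the hypotheses of Theorem 2.1, or*

(2) *$X\subset\mathbb R^n$ is any convex set and $F$ is pseudo-monotone with non-empty values.*

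*Then every trajectory converges, tends to infinity, or satisfies* (2.2) *for some $c\in\overline X$, some skew-symmetric $S$, and $v,\tau$ as above.*

**Remark 2.3.** Every rotation occurs, as $F(x)=Sx$ shows. Neither (ii) nor the exclusion of $M$ can be omitted from Theorem 2.1.

To see this, take a smooth, positively curved plane curve of constant width that is not a circle. Let $F$ be its positively oriented unit tangent on the curve, and $0$ elsewhere. Every normal of the curve is a double normal. Hence, for $x,y$ on the curve, $\langle y-x,F(x)\rangle>0$ exactly when the normal turns through an angle in $(0,\pi)$ from $x$ to $y$. So $F$ is quasi-monotone, and it has a non-circular periodic trajectory. Here $M=\emptyset$, since the distance to a point of $M$ would be monotone, hence constant, along the closed curve.

Now place this example in the plane $x_3=0$ of $\mathbb R^3$ and put $F(x)=(0,0,x_3)$ off that plane. Then (i) and (ii) hold, and the curve lies in $M$.

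**Remark 2.4.** These results cannot be reduced to the monotone case by rescaling $F$. On the strip $|x_1|<2$ in $\mathbb R^2$, consider the graphs of affine functions $l_k$ with

$$l_{k+1}-l_k=2^{-k}\bigl(2+(-1)^kx_1\bigr),\qquad k\ge0.$$

Fill the gaps with convex combinations of consecutive functions, and the rest of the strip with vertical translates of $l_0$ and $\lim l_k$. The field equal to $f=(-l',1)$ on the graph of each such $l$ is continuous and pseudo-monotone. Let $z_k$ be the point of the graph of $l_k$ with abscissa $(-1)^{k+1}$. If $\lambda f$ were monotone for a positive function $\lambda$, we would have $\lambda(z_{k+1})\ge3\lambda(z_k)$. This is impossible, since a monotone operator on an open set is locally bounded.

For the next two theorems we make the following assumptions:

(P1) $X\subset\mathbb R^n$ is closed and convex with interior points, and $f:X\to\mathbb R^n$ is continuous and either pseudo-monotone, or quasi-monotone without zeros;

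(P2) the set of *equilibria* $E=\{x\in X:\langle y-x,f(x)\rangle\ge0\text{ for all }y\in X\}$ is not empty.

For pseudo-monotone $f$ the requirement of interior points is no restriction, since one can work in the affine hull of $X$. We consider the projected system

$$-\dot x\in f(x)+N_X(x)\tag{2.3}$$

and, with $P_X$ denoting the projection onto $X$, the projection method

$$x_{k+1}=P_X\bigl(x_k-h_kf(x_k)\bigr),\quad x_0\in X,\quad h_k>0,\quad \sum h_k=\infty,\quad\sum h_k^2|f(x_k)|^2<\infty.\tag{2.4}$$

**Theorem 2.5.** *Assume* (P1) *and* (P2).

(a) *A solution of* (2.3) *on $[0,\infty)$ of finite length converges to an equilibrium. For a solution of infinite length, the averages*

$$\int_0^Tx(t)\,|\dot x(t)|\,dt\Big/\int_0^T|\dot x(t)|\,dt$$

*converge to an equilibrium as $T\to\infty$.*

(b) *Let $(x_k)$ satisfy* (2.4), *and put $\ell_k=|x_{k+1}-x_k|$. If $\sum\ell_k<\infty$, then $x_k$ converges to an equilibrium. Otherwise the averages $\sum_{k\le N}\ell_kx_k\big/\sum_{k\le N}\ell_k$ converge to an equilibrium.*

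**Remark 2.6.** Time averages would not do. Let $J$ be the rotation of the plane through a right angle, and let $f(x)=(2+x_1/|x|)Jx$, $f(0)=0$. Then $f$ is continuous and pseudo-monotone, and $E=\{0\}$. On the unit circle the time average of $x_1$ is a positive multiple of $\int_0^{2\pi}\cos\theta\,(2+\cos\theta)^{-1}d\theta$, which is negative.

**Theorem 2.7.** *Under* (P1) *and* (P2), *these statements are equivalent:*

(a) *every solution of* (2.3) *converges to an equilibrium;*

(b) (2.3) *has no non-constant periodic solution;*

(c) *no periodic solution of* (2.3) *runs round a Euclidean circle centred at an equilibrium.*

*They imply that every sequence* (2.4) *converges. They hold if $f$ is cyclically quasi-monotone on triples, that is, if*

$$\min_{i=0,1,2}\langle x_{i+1}-x_i,f(x_i)\rangle\le0\quad\text{whenever }x_0,x_1,x_2,x_3=x_0\in X.\tag{2.5}$$

## 3. Proofs

We use two standard facts [2, 12] about a bounded multivalued map $G$ with closed graph and convex values.

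- If $G$ has non-empty values on all of $\mathbb R^n$, then $-\dot y\in G(y)$ has a solution on $[0,\infty)$ from every initial point.
- (*Closure theorem.*) Let $\varepsilon_j\to0$, and let absolutely continuous curves $y_j$ converge locally uniformly to $y$. Suppose that, for almost all $t$, the vector $-\dot y_j(t)$ is within $\varepsilon_j$ of the convex hull of the values of $G$ on the ball of radius $\varepsilon_j$ about $y_j(t)$. Then $-\dot y\in G(y)$ almost everywhere.

Two curves are called *equivalent* if they have the same parametrization by length. Until the end of the proof of Theorem 2.1, the hypotheses of that theorem are in force.

We first extend $F$. Put $C=\overline X$. The operator equal to $\mathbb R_+F+N_X$ on $X$, and to $x-P_Cx$ outside $C$, is quasi-monotone. Indeed, normal vectors can only decrease the terms in (1.1), we have $\langle y-x,x-P_Cx\rangle\le0$ for $y\in C$, and $x-P_Cx$ is monotone. Let $A$ be a maximal quasi-monotone extension of it to $\mathbb R^n$.

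By maximality, $A$ has closed graph and its values are closed convex cones; compare [7]. By (ii) and closedness, every $A(x)$ contains a unit vector. Furthermore,

$$A(x)=\mathbb R_+(x-P_Cx)\qquad(x\notin C).\tag{3.1}$$

For if $\langle a,x-P_Cx\rangle<0$, then (1.1) applied to $x$ and $x+ta$, with small $t>0$, gives $\langle a,p\rangle\le0$ for all $p\in A(x)$.

If $A(y)$ contains no line, then by closedness of the graph there are a unit vector $e$, a number $\delta>0$ and a bounded neighbourhood $U$ of $y$ such that

$$\langle e,p\rangle\ge\delta|p|\qquad(w\in U,\ p\in A(w)).\tag{3.2}$$

**Lemma 3.1.** *$M$ is the set of points where $A$ contains a line. It is closed and convex, it has no interior points, and*

$$\langle m-y,q\rangle\le0\qquad(m\in M,\ y\notin M,\ q\in A(y)).\tag{3.3}$$

**Proof.** Suppose $\pm a\in A(m)$ with $a\ne0$. Then $m\in C$ by (3.1), and (1.1) gives (2.1) outside the hyperplane $m+a^\perp$. So $m\in M$.

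Conversely, let $m\in M$. For a dense set of $w\in\mathbb R^n$, and hence for every $w$,

$$\text{some unit vector }p\in A(w)\text{ satisfies }\langle m-w,p\rangle\le0.\tag{3.4}$$

Taking $w=m-te$ shows that (3.2) cannot hold near $m$. So $A(m)$ contains a line. Closedness of $M$ now follows from (3.2).

Suppose that (3.3) fails for some $m,y,q$. Take $e$ from (3.2) at $y$, and put $w=(1-t)y+tm-t^2e$ with small $t>0$. Then $\langle w-y,q\rangle>0$. Hence the vector $p$ from (3.4) satisfies both $\langle y-w,p\rangle\le0$ and $\langle m-w,p\rangle\le0$. Combining these with weights $1-t$ and $t$ gives $\langle e,p\rangle\le0$, contrary to (3.2).

A point $z\notin M$ violates the inequalities (3.3), written with $z$ in place of $m$, at $y=z-te$. Thus these linear inequalities define $M$, and $M$ is convex.

Finally, the set of pairs $(m,w)$ with $\langle w-m,a\rangle>0$ for some $a\in A(m)$ is $\sigma$-compact and disjoint from its transpose. By Fubini's theorem it contains almost every point of $M\times M$. Hence $M$ has measure zero. ∎

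Let $G(x)$ be the convex hull of the unit vectors in $A(x)$. The two facts above apply to $G$. A solution of $-\dot x\in G(x)$ on $[0,\infty)$ will be called a *motion*. Motions are 1-Lipschitz. A trajectory or motion of infinite length, when parametrized by length, is a motion.

By (3.2), the quantity $\langle e,x\rangle$ decreases at rate at least $\delta$ while a motion is in $U$. So no motion stays in $U$ for ever, and a motion can converge only to a point of $M$.

Call a motion *free* if it avoids $M$ and does not converge. A motion confined to a compact set disjoint from $M$ is free. Along a free motion the distance to each $m\in M$ is non-increasing, by (3.3). In particular, a free motion has no cluster point in $M$.

**Lemma 3.2.** *For any two motions $x,y$ there are continuous non-decreasing functions $s,t\ge0$ with $s(r)+t(r)=r$ and*

$$|x(s(r))-y(t(r))|\le|x(0)-y(0)|\qquad(r\ge0).$$

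*If $x$ is free and $y(0)=x(0)$, then $y$ is equivalent to $x$.*

**Proof.** Put $D(s,t)=\frac12|x(s)-y(t)|^2$ and fix $h>0$. If $D(s+h,t)>D(s,t)+h^2$, there is $s'\in[s,s+h]$ such that $p=-\dot x(s')\in G(x(s'))$ and $\langle y(t)-x(s'),p\rangle>h$. Then $\langle y(t')-x(s'),p\rangle>0$ for all $t'\in[t,t+h]$. The same argument applies with $x$ and $y$ interchanged, and the two conclusions together contradict (1.1). Therefore

$$\min\{D(s+h,t),D(s,t+h)\}\le D(s,t)+h^2.$$

This yields an infinite staircase from $(0,0)$, with steps of size $h$, at whose vertices $D(s,t)\le D(0,0)+h(s+t)$. Parametrize it by $r=s+t$, let $h\to0$, and apply the Arzelà–Ascoli theorem.

In the last assertion, $x(s(r))=y(t(r))$. If $t$ were bounded, $x$ would converge. If $s$ were bounded, $y$ would converge to a point outside $M$. So both functions are unbounded, and the motions are equivalent. ∎

By a *limit set* we mean the set $\Omega$ of cluster points of a bounded free motion. It is compact and connected, has more than one point, and is disjoint from $M$. It lies in $C$, by (3.1). Put

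$$d(w)=\min_{\omega\in\Omega}|w-\omega|,\qquad\rho(w)=\max_{\omega\in\Omega}|w-\omega|,\qquad Z=\{w:d(w)=\rho(w)\}.$$

By (3.3), $M\subset Z$.

**Lemma 3.3.** *Let $w\notin Z$ and $q\in A(w)$. Then $\langle\omega-w,q\rangle\le0$ for some point $\omega\in\Omega$ nearest to $w$, and also for some point $\omega\in\Omega$ farthest from $w$. Both $d$ and $\rho$ are non-increasing along any motion while it is outside $Z$.*

**Proof.** Let $x$ be a motion with limit set $\Omega$. The function $|x(t)-w|$ has lower limit $d(w)$ and upper limit $\rho(w)$. If $d(w)<a<b<\rho(w)$, it crosses $(a,b)$ upwards at arbitrarily late times. So there are arbitrarily large $t$ with

$$a<|x(t)-w|<b,\qquad-\dot x(t)\in A(x(t)),\qquad\langle w-x(t),-\dot x(t)\rangle>0.$$

At these times (1.1) gives $\langle x(t)-w,q\rangle\le0$. Let $t\to\infty$, and then shrink $(a,b)$ to $d(w)$ or to $\rho(w)$. This proves the first assertion.

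Let $y$ be a motion. For almost every $t$ with $w=y(t)\notin Z$, the function $d^2\circ y$ is differentiable at $t$ and $q=-\dot y(t)\in A(w)$. For the nearest point $\omega$ just found, $|y-\omega|^2\ge d^2\circ y$, with equality at $t$. The two derivatives at $t$ therefore agree, and they equal $2\langle\omega-w,q\rangle\le0$. The argument for $\rho$ is the same, with the farthest point. ∎

The function $\rho^2$ is strongly convex. Its unique minimizer $c$ lies in $\operatorname{conv}\Omega$. We call $c$ the *centre* and $R=\rho(c)$ the *radius* of $\Omega$. On $Z$ we have $d\ge R$. Consequently,

$$\text{a motion starting in }\{d<R\}\text{ is free, and }d,\rho\text{ never increase along it.}\tag{3.5}$$

**Lemma 3.4.** *The centre $c$ belongs to $M$ and to the relative interior of $\operatorname{conv}\Omega$. The set $\Omega$ lies on the sphere of radius $R$ about $c$, and $\Omega-c$ is orthogonal to $M-c$.*

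**Proof.** If $c\notin Z$, then $c\notin M$, and $\rho$ is initially non-increasing along a motion from $c$. That motion rests at $c$ for a while, contrary to (3.2). So $\Omega$ lies on the stated sphere.

Let $\omega\in\Omega$ and $0<\varepsilon<1$. By (3.5), a motion from $c+\varepsilon(\omega-c)$ stays for ever in $\{\rho\le(1+\varepsilon)R\}$. These sets shrink to $c$ as $\varepsilon\to0$. Hence (3.2) fails at $c$, that is, $c\in M$.

For $m\in M\subset Z$, the product $\langle m-c,\omega-c\rangle$ is constant on $\Omega$. The constant is zero because $c\in\operatorname{conv}\Omega$.

It remains to treat the relative interior. Take $c=0$ and put $\sigma(w)=\max_{\omega\in\Omega}\langle w,\omega\rangle$. Then

$$d^2(w)=R^2+|w|^2-2\sigma(w),\qquad\rho^2(w)=R^2+|w|^2+2\sigma(-w).\tag{3.6}$$

If $0\notin\operatorname{ri}\operatorname{conv}\Omega$, there is a unit vector $v$ with $\sigma(-v)=0<\sigma(v)$. For small $\varepsilon>0$, (3.5) applies to a motion $y$ from $\varepsilon v$. At all times it gives

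$$\sigma(y)\ge\varepsilon\sigma(v)-\varepsilon^2/2,\qquad\sigma(-y)\le\varepsilon^2/2.$$

Fix $b\in\operatorname{ri}\operatorname{conv}\Omega$. There is $\theta\in(0,1)$ such that $b\in\theta\omega+(1-\theta)\operatorname{conv}\Omega$ for every $\omega\in\Omega$. Hence

$$\langle y,b\rangle\ge\theta\sigma(y)-(1-\theta)\sigma(-y)\ge\theta\varepsilon\sigma(v)-\varepsilon^2/2>0$$

if $\varepsilon$ is small. The motion $y$ is bounded and free, so it has a limit set. The centre $c'$ of that set lies in its convex hull, whence $\langle c',b\rangle>0$. But $c'\in M$ by the first part of the proof, and $M\perp\Omega$. This is a contradiction. ∎

**Lemma 3.5.** *Limit sets have the following properties.*

(1) *Every point of a limit set $\Omega$ is the initial point of a motion lying in $\Omega$. Every motion lying in $\Omega$ has limit set $\Omega$.*

(2) *If $\eta$ is a motion in a limit set $\Omega$, $m\in M$ and $0<\theta<1$, then $m+\theta(\eta-m)$ is equivalent to a free motion. Thus $m+\theta(\Omega-m)$ is a limit set.*

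(3) *A solution $z$ of $-\dot z\in G(z)$ on the whole real line, confined to a compact set disjoint from $M$, lies in a limit set.*

**Proof.** (1) Let $x$ be a motion with limit set $\Omega$. Locally uniform limits of translates $x(t_j+\cdot)$, $t_j\to\infty$, give the required motions. Let a motion in $\Omega$ have limit set $\Omega'\subset\Omega$. The distance from $x(t)$ to $\Omega'$ has lower limit zero, so it tends to zero by (3.5). Thus $\Omega'=\Omega$.

(2) The compact set $\Omega_\theta=m+\theta(\Omega-m)$ is disjoint from $M$, by the orthogonality in Lemma 3.4. Let $a$ be the common distance from $m$ to the points of $\Omega$, and let $y$ be a motion from $m+\theta(\eta(0)-m)$. Apply Lemma 3.2 to $\eta$ and $y$. Up to and including the first $r$, if any, with $y(t(r))\in M$, we have

$$|y(t(r))-m|\le\theta a,\qquad|\eta(s(r))-y(t(r))|\le(1-\theta)a,\qquad|\eta(s(r))-m|=a.$$

Equality in the triangle inequality forces $y(t(r))=m+\theta(\eta(s(r))-m)\in\Omega_\theta$. So there is no such first $r$, and the identity holds for all $r$. Both $s$ and $t$ are unbounded, since otherwise one of the two motions would converge to a point outside $M$.

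(3) A limit of translates $z(t_j+\cdot)$ with $t_j\to-\infty$ is a bounded free motion. Its limit set $\Omega$ consists of cluster points of $z$ at $-\infty$. Hence the distance from $z(t)$ to $\Omega$ has lower limit zero as $t\to-\infty$. By (3.5) it vanishes identically. ∎

Suppose now that at least one limit set exists. Let $V$ be the linear span of the sets $\Omega-c$, where $\Omega$ runs over all limit sets and $c$ is the centre of $\Omega$. Then $\dim V\ge2$. Place the origin in the relative interior of $M$. By Lemma 3.4, $V\perp M$.

If $\Omega$ has centre $c$, then $m=-\theta c/(1-\theta)$ belongs to $M$ for all sufficiently small $\theta>0$. For such $\theta$ and any motion $\eta$ in $\Omega$, Lemma 3.5(2) shows that

$$\theta(\Omega-c)\text{ is a limit set with centre }0,\text{ and }\theta(\eta-c)\text{ is equivalent to a free motion.}\tag{3.7}$$

How small $\theta$ must be depends only on an upper bound for $|c|$.

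**Lemma 3.6.** *There is $\varepsilon_0>0$ such that every $v\in V$ with $0<|v|\le\varepsilon_0$ belongs to a limit set with centre $0$.*

**Proof.** By (3.7), we can choose finitely many limit sets $\Omega_1,\dots,\Omega_k$, with centre $0$ and a common radius $R$, that together span $V$. Let $d$ now denote the distance to their union, and let $\Pi$ be the orthogonal projection onto $V$. Note that $\Pi w\ne0$ whenever $d(w)<R$.

A non-zero $v\in V$ is not orthogonal to all the $\Omega_i$. Since $0\in\operatorname{ri}\operatorname{conv}\Omega_i$, it has positive inner product with some point of their union. By compactness and (3.6), there are a small sphere $\Sigma\subset V$ about $0$ and a number $R'<R$ such that

$$\Sigma\subset K:=\{w\in\mathbb R^n:d(w)\le R'\}.$$

The set $K$ is compact and disjoint from $M$. By (3.5), no motion leaves it.

Fix a unit vector $u\in V$. We claim that for every $T>0$ there is a motion $y_T$ starting in $\Sigma$ such that $\Pi y_T(T)$ is a positive multiple of $u$.

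Mollify a Borel selection of $G$ at scale $1/j$ to obtain bounded smooth fields $g_j$. Let $\varphi^j_t$ be the flow of $-g_j$. By the closure theorem, locally uniform limits of orbits of $\varphi^j$, as $j\to\infty$, are motions. Hence, for large $j$,

$$\varphi_t^j(\Sigma)\subset\{d<R\}\qquad(0\le t\le T).$$

The map $v\mapsto\Pi\varphi^j_T(v)/|\Pi\varphi^j_T(v)|$, from $\Sigma$ to the unit sphere of $V$, is therefore homotopic to $v\mapsto v/|v|$. It has degree one, so it takes the value $u$. Passing to a convergent subsequence of the corresponding orbits proves the claim.

As $T\to\infty$, a subsequence of the curves $y_T(T+\cdot)$ converges to a solution $z:\mathbb R\to K$. Since $\min_K|\Pi|>0$, the vector $\Pi z(0)$ is a positive multiple of $u$. By Lemma 3.5(3), $z$ lies in a limit set $\Omega$, and $\Omega\subset K$ by Lemma 3.5(1). Its centre $c$ lies in $M\cap\operatorname{conv}K$.

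Now $c\perp V$ and $z(0)-c\in V$, so $z(0)-c=\Pi z(0)$. Thus $|c|$ is bounded above and $|z(0)-c|$ is bounded away from zero, independently of $u$. The lemma follows from (3.7). ∎

The last lemma involves no dynamics.

**Lemma 3.7.** *Let $V$ be a Euclidean space of dimension at least two. For $u\in V\setminus\{0\}$, let $B(u)\ne\{0\}$ be a convex cone in $u^\perp$ that contains no line. Suppose that the graph of $B$ is closed in $(V\setminus\{0\})\times V$, that $B(\lambda u)=B(u)$ for $\lambda>0$, and that*

$$\min\{\langle v,p\rangle,\langle u,q\rangle\}\le0\qquad(p\in B(u),\ q\in B(v)).\tag{3.8}$$

*Then $B(u)=\mathbb R_+Su$ for an invertible skew-symmetric map $S$ of $V$.*

**Proof.** Put

$$Q(u)=\{v\in V:\langle v,p\rangle>0\text{ for all }p\in B(u)\setminus\{0\}\}.$$

This is a non-empty open convex cone not containing $0$, and $B(u)$ is its dual cone. It is invariant under translations by $\mathbb Ru$. The graph of $Q$ is open.

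Let $v\in Q(u)$. Then $v\in Q(u')$ for all $u'$ near $u$, so (3.8) gives $\langle u',q\rangle\le0$ for all these $u'$ and all $q\in B(v)$. Hence $-u\in Q(v)$. The map $(u,v)\mapsto(v,-u)$ has order four, so

$$v\in Q(u)\iff-u\in Q(v)\iff-v\in Q(-u).\tag{3.9}$$

In particular, $Q(-u)=-Q(u)$ and $B(-u)=-B(u)$.

We show next that every $B(u)$ is a ray. Otherwise it contains linearly independent vectors $p,p'$. The open cone

$$Y=\{v:\langle v,p\rangle>0>\langle v,p'\rangle\}$$

is then non-empty and invariant under translations by $\mathbb Ru$. For $v\in Y$, (3.8) applied to $(u,p)$ and to $(-u,-p')$ gives $B(v)\perp u$. So $Q(v)$ is invariant under translations by $\mathbb Ru$.

Fix $y\in Y$ and $\lambda\in\mathbb R$. By this invariance and (3.9),

$$Q(y+\lambda u)\cap Y=Q(y)\cap Y.$$

Since $y+\lambda u\in Y$, the cone $Q(y+\lambda u)$ is invariant under translations by $\mathbb Ru$ and $\mathbb R(y+\lambda u)$, hence by $\mathbb Ry$. So is $Q(y)$. Every vector is moved into $Y$ by adding a large multiple of $y$. Therefore $Q(y+\lambda u)=Q(y)$.

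Let $\lambda\to\pm\infty$. Homogeneity and openness of the graph give $Q(y)\supset Q(u)\cup Q(-u)$. By convexity $0\in Q(y)$, which is false.

Thus $B(u)=\mathbb R_+b(u)$, where $b$ is a continuous odd field of unit vectors. By (3.9), the numbers $\langle v,b(u)\rangle$ and $\langle u,b(v)\rangle$ have opposite signs or both vanish. In particular,

$$v\perp b(u)\iff u\perp b(v).\tag{3.10}$$

If $\dim V=2$, continuity and $b(u)\perp u$ finish the proof. Let $\dim V\ge3$, and consider the map $[u]\mapsto[b(u)]$ of the projective space of $V$.

- *It preserves collinearity.* Let $w\ne0$ lie in the span of $u,u'$. If $v\ne0$ is orthogonal to $b(u)$ and $b(u')$, then $b(v)\perp w$ by (3.10), so $v\perp b(w)$. Hence $b(w)$ lies in the span of $b(u),b(u')$.
- *It is injective.* Otherwise, by the previous point, $b$ would take only two opposite values on some punctured plane. This is impossible for a continuous odd map.
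- *It is surjective.* Given $a\ne0$, take a basis $(v_i)$ of $a^\perp$ and a vector $u\neq0$ orthogonal to all $b(v_i)$. By (3.10), $b(u)$ is parallel to $a$.

The fundamental theorem of projective geometry [4, §5.4] states that a bijection of a real projective space of finite dimension at least two that preserves collinearity is induced by an invertible linear map. Call this map $S$. Then $\langle u,Su\rangle=0$, so $S$ is skew-symmetric. The sign in $b(u)=\pm Su/|Su|$ is constant by continuity, and we absorb it into $S$. ∎

**Proof of Theorem 2.1.** The assertions about $M$ are in Lemma 3.1. A trajectory that avoids $M$ and does not converge is equivalent to a free motion $x$. It suffices to prove (b) or (c) for such a motion. The three alternatives clearly exclude one another.

*Unbounded motions.* Suppose that $x$ is unbounded. Then $M=\emptyset$ by (3.3). So every motion is free and, by Lemma 3.4, unbounded. It follows that both functions $s,t$ in Lemma 3.2 are always unbounded.

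Suppose that the closed set $\Gamma$ of cluster points of $x$ contains a point $\omega$. Let $y$ be a motion starting in $\Gamma$, and compare it with a tail of $x$ that starts within $1/2$ of $y(0)$. We find that $|y(t)-\omega|<1$ for some $t\ge1$.

The motions starting in $\Gamma\cap\{w:|w-\omega|\le1\}$ form a compact family, so for them such a $t$ can be found in a fixed interval $[1,T]$. A limit of translates of $x$ gives a motion from $\omega$ that lies in $\Gamma$. This motion returns to the unit ball about $\omega$ at intervals of length at most $T$, so it is bounded. This contradiction shows that $\Gamma=\emptyset$, which is (b).

*The motion on limit sets.* If there are no limit sets, take $S=0$. Otherwise keep the notation of Lemma 3.6, and put

$$B(u)=A(\varepsilon_0u/|u|)\cap V\cap u^\perp\qquad(u\in V\setminus\{0\}).$$

Each point of the sphere of radius $\varepsilon_0$ in $V$ is the initial point of a unit-speed motion $\eta$ in a limit set on that sphere. For this motion, $-\dot\eta\in B(\eta)$ almost everywhere. By closedness of the graph, $B(u)\ne\{0\}$ for every $u$. The cones $B(u)$ contain no line, since the sphere misses $M$. Inequality (3.8) follows from (1.1).

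Lemma 3.7 provides $S$, which we extend by zero on $V^\perp$. Its range is $V$. The motions just considered solve $\dot\eta=-S\eta/|S\eta|$. Thus $t\mapsto e^{-tS}v$ is equivalent to a free motion for all $v\in V$ with $|v|=\varepsilon_0$. By Lemma 3.5(2), the same holds for $0<|v|\le\varepsilon_0$.

Now let $\eta$ be a motion in an arbitrary limit set $\Omega$ with centre $c$. By (3.7) and the uniqueness in Lemma 3.2, the curve $\theta(\eta-c)$ is equivalent to $\theta e^{-tS}(\eta(0)-c)$ for small $\theta$. Hence

$$\eta\text{ is equivalent to }t\mapsto c+e^{-tS}(\eta(0)-c).\tag{3.11}$$

By Lemma 3.5(1), $\Omega$ is the closure of this orbit.

*Bounded motions.* Let $x$ have limit set $\Omega$, with centre $c$ and radius $R$. The closure of the group $\{e^{-tS}\}$ is a torus, and $\Omega-c$ is one of its orbits. So $\Omega$ is a smoothly embedded torus $\mathbb R^k/\Lambda$. For some $\xi\ne0$, the covering map $\pi:\mathbb R^k\to\Omega$ satisfies

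$$\pi(\psi+t\xi)=c+e^{-tS}(\pi(\psi)-c).$$

For large $t$, the point of $\Omega$ nearest to $x(t)$ is unique and can be written as $\pi(\psi(t))$ with $\psi$ continuous.

Fix a small $\varepsilon>0$ and a large $t_0$. Apply Lemma 3.2 to $x(t_0+\cdot)$ and to the motion (3.11) from $\pi(\psi(t_0))$. We obtain continuous non-decreasing functions $s,t$, vanishing at $0$, such that

$$\bigl|x(t_0+s(r))-\pi(\psi(t_0)+t(r)\xi)\bigr|\le d(x(t_0)).$$

Both are unbounded, since otherwise $\Omega$ would lie in a ball of radius $d(x(t_0))<R$. If $t_0$ is large enough, the continuous function

$$\psi(t_0+s(r))-\psi(t_0)-t(r)\xi$$

stays within $\varepsilon$ of the lattice $\Lambda$. It starts at $0$, so it stays within $\varepsilon$ of $0$.

As $\varepsilon$ is arbitrary, the component of $\psi$ orthogonal to $\xi$ converges to some $\psi_\infty$. The function $\tau_0=\langle\psi,\xi\rangle/|\xi|^2$ tends to infinity, and after $t_0$ it never drops by more than $2\varepsilon/|\xi|$. Its running maximum $\tau$ therefore satisfies $\tau-\tau_0\to0$. This gives (2.2) with $v=\pi(\psi_\infty)-c$. ∎

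**Proof of Corollary 2.2.** In case (1), inequality (2.1) holds for all $y\in X$. So a trajectory that meets $M$ is constant from then on, and Theorem 2.1 covers the others.

In case (2) we use induction on $\dim X$, the case of a point being trivial. Projecting the values of $F$ onto the direction space of $X$, we may assume that $X$ has interior points.

If $0\in F(z)$, pseudo-monotonicity makes $|x(t)-z|$ non-increasing along every trajectory. If such points $z$ fill an open set, every trajectory is bounded and has only one cluster point, so it converges.

Otherwise (ii) holds, and Theorem 2.1 covers the trajectories that avoid $M$. A trajectory that meets $M$ cannot leave it, by (3.3). Its tail is a trajectory of the restriction of $F$ to $X\cap M$, because $N_X\subset N_{X\cap M}$ on that set. This convex set has lower dimension, so the induction hypothesis applies. ∎

**Proof of Theorem 2.5.** First we check that $E=M$. Letting $y$ tend to $m$ along segments in (2.1) gives $M\subset E$. The converse is immediate for pseudo-monotone $f$. If $f$ has no zeros and $x\in E$, then $\langle y-x,f(x)\rangle>0$ for all interior points $y$ of $X$, so (1.1) and continuity give $x\in M$.

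For $y\in X$, solutions of (2.3) and sequences (2.4) satisfy

$$\frac{d}{dt}|x-y|^2\le2\langle y-x,f(x)\rangle,$$

$$|x_{k+1}-y|^2\le|x_k-y|^2+2h_k\langle y-x_k,f(x_k)\rangle+h_k^2|f(x_k)|^2.\tag{3.12}$$

Taking $y\in E$, we see that they are bounded and that their distance to each equilibrium converges. The same inequalities show that a limit, if it exists, is an equilibrium, since otherwise some squared distance would tend to $-\infty$. This proves the theorem for convergent solutions and sequences.

Suppose that there is no convergence. Then the compact set $\Gamma$ of cluster points misses $E$, and $E$ has no interior points. The zeros of $f$ lie in $E$, so (ii) holds and the preceding lemmas apply. In case (a), $\Gamma$ is a limit set $\Omega$. We show that the same is true in case (b).

Let $x(t)$ be the piecewise linear curve that passes from $x_k$ to $x_{k+1}$ in time $h_k$. Its velocity on that piece is $-u_k$, where

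$$u_k=f(x_k)+\nu_k,\qquad\nu_k\in N_X(x_{k+1}),\qquad|\nu_k|\le|f(x_k)|.$$

Also $\ell_k\le h_k|f(x_k)|\to0$. Apply the closure theorem to $f+N_X$, restricted to a bounded part of $X$ and with the normal vectors truncated. It shows that every limit of translates $x(T_j+\cdot)$, $T_j\to\infty$, solves (2.3).

Such a solution lies in $\Gamma$, so it does not converge and has a limit set $\Omega\subset\Gamma$. Let $R$ be the radius of $\Omega$. Whenever $d(x_k)<R$, use (3.12) with $y$ equal to the nearest point given by Lemma 3.3. This yields

$$d^2(x_{k+1})\le d^2(x_k)+h_k^2|f(x_k)|^2.$$

Since $\liminf d(x_k)=0$ and the errors are summable, $d(x_k)\to0$. Thus $\Gamma=\Omega$.

From here on we treat both cases together. Let $c$ be the centre of $\Omega$, and let $\kappa>0$ be the constant value of $|S(\omega-c)|$ on $\Omega$.

The velocity of a curve in $X$ is almost everywhere orthogonal to the normal cone. So every solution $\eta$ of (2.3) satisfies

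$$|\dot\eta|^2=\langle-\dot\eta,f(\eta)\rangle\quad\text{almost everywhere.}\tag{3.13}$$

In case (b), $\langle u_k,\nu_k\rangle\le0$, whence $|u_k|^2\le\langle u_k,f(x_k)\rangle$. In both cases, therefore, $\dot x$ is bounded and $|\dot x|^2\le\langle-\dot x,f(x)\rangle+o(1)$ as $t\to\infty$.

Suppose that $T_j\to\infty$ and $x(T_j+\cdot)\to\eta$ locally uniformly. The derivatives converge weakly in $L^2(0,1)$, and

$$\limsup_j\int_{T_j}^{T_j+1}|\dot x|^2\,dt\le\int_0^1\langle-\dot\eta,f(\eta)\rangle\,dt=\int_0^1|\dot\eta|^2\,dt.$$

Hence they converge strongly. By (3.11), $\kappa\dot\eta+|\dot\eta|S(\eta-c)=0$ almost everywhere. Moreover $|\dot\eta|\ge\mu$, where

$$\mu=\min_{\omega\in\Omega}\operatorname{dist}\bigl(0,f(\omega)+N_X(\omega)\bigr)>0.$$

Every sequence of translates has a convergent subsequence. Consequently, as $T\to\infty$,

$$\int_T^{T+1}\bigl|\kappa\dot x+|\dot x|S(x-c)\bigr|\,dt\to0,\qquad\liminf\int_T^{T+1}|\dot x|\,dt\ge\mu.$$

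Summing, we obtain

$$S\int_0^T(x-c)|\dot x|\,dt=\kappa\bigl(x(0)-x(T)\bigr)+o(T)=o(T),$$

while $\int_0^T|\dot x|\,dt\ge\mu T/2$ for large $T$. Thus the length average $\bar x_T$ satisfies $S(\bar x_T-c)\to0$. Since $\Omega-c\subset V$, the distance from $\bar x_T-c$ to $V$ also tends to zero. As $S$ is injective on $V$, we conclude that $\bar x_T\to c\in E$.

In case (b), the length average of the polygon $x_0,\dots,x_{N+1}$ differs from the stated average by at most $\sum_{k\le N}\ell_k^2\big/\sum_{k\le N}\ell_k$, which tends to zero. ∎

**Proof of Theorem 2.7.** The implications (a)⇒(b)⇒(c) are trivial.

(c)⇒(a). Suppose that (a) fails. By the previous proof, some solution does not converge, (ii) holds, and a limit set exists. Choose a plane in $V$ invariant under $S$, and a small vector $v\ne0$ in it. With the origin placed as before, $e^{-tS}v$ describes a circle centred at $0\in E$. By the proof of Theorem 2.1, this circle is traced by a free motion. It is a limit set, so it lies in $X\setminus E$.

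System (2.3) has a solution $\eta$ starting at $v$; see [2]. Being bounded, it is defined for all $t\ge0$. Parametrize it by length and, if its length is finite, prolong it by a motion. By Lemma 3.2 it follows the circle. It cannot converge, since its limit would belong to $E$. By (3.13), its speed is a positive continuous function of its position on the circle. Thus $\eta$ is periodic, contrary to (c).

The proof of Theorem 2.5 shows that a non-convergent sequence (2.4) gives rise to a non-convergent solution of (2.3). So (a) implies that all sequences (2.4) converge.

Finally, suppose that (a) fails, and take the circular solution $\eta$ just constructed. Choose three points $x_i=\eta(t_i)$ at which (2.3) holds, with each $x_{i+1}$ about a third of a turn behind $x_i$ and $x_3=x_0$. Then

$$\langle x_{i+1}-x_i,f(x_i)\rangle\ge\langle x_{i+1}-x_i,-\dot\eta(t_i)\rangle>0\qquad(i=0,1,2),$$

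so (2.5) fails. ∎

**Remark.** Finite dimension is used essentially in the compactness and degree arguments. We make no claim about Hilbert spaces, which are the setting of [3] and [6].
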